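# Mixtures of Multivariate Optimized Certainty Equivalents and the Failure of Kusuoka's Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every law invariant convex risk measure for one portfolio is a supremum of penalized mixtures of Optimized Certainty Equivalents (OCE). We show that for $d\ge2$ portfolios the corresponding statement for multivariate OCE is false, even up to a constant factor, and we determine the factor that is lost. On positions with $n\ge5$ scenarios it is exactly $(n-1)/2$. On $n$ equally likely scenarios it is of order $\log n/\log\log n$ for $d=2$ and of order $n^{(d-2)/(3d-2)}$ for $d\ge3$. No bounded number of additional optimization variables restores the representation.

**Keywords:** Multivariate risk measures, optimized certainty equivalent, Kusuoka representation, maximal correlation, law invariance.

## Introduction

The axioms of Artzner et al. (1999) and Föllmer and Schied (2002) allow a very large class of risk measures. For a single portfolio, law invariance reduces this class to one family of building blocks. Kusuoka (2001) proved that every law invariant coherent risk measure with the Fatou property is a supremum of mixtures of Conditional Values at Risk (CVaR). Frittelli and Rosazza Gianin (2005) and Jouini et al. (2006) extended this to convex risk measures by adding a penalty, and the latter showed that the Fatou property is automatic. By the formula of Rockafellar and Uryasev (2002), CVaR is an OCE in the sense of Ben-Tal and Teboulle (2007). Univariate OCE, recently axiomatized by Blier-Wong et al. (2026), therefore generate all law invariant convex risk measures.

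For a system $X=(X_1,\dots,X_d)$ of portfolios, Kaakaï, Matoussi and Tamtalini (2022) introduced the multivariate OCE
$$R_l(X)=\inf_{w\in\mathbb R^d}\Big\{\sum_{i=1}^d w_i+E[l(-X-w)]\Big\}.$$
The convex loss function $l$ may couple the components in any way, and yet the minimization involves only $d$ variables. This suggests a question: *do mixtures of multivariate OCE generate all law invariant convex risk measures of the system, and if not, how much do they miss?*

The known multivariate versions of Kusuoka's theorem do not answer it. Rüschendorf (2006), Ekeland and Schachermayer (2011) and Ekeland et al. (2012) use maximal correlation functionals as building blocks. Each of these is the value of an optimal transport problem, and it is not decomposed further. In dimension one it is a mixture of CVaR (see Bonalli et al. (2025)). There are reasons to doubt an exact decomposition in higher dimension: extreme convex functions are dense in the plane (Johansen (1974)), and one-dimensional projections do not determine the convex order (see Pinelis (2025) and Guéant (2026)). These facts do not settle our question, in which every multivariate loss function is available and approximation is allowed. To our knowledge, it has not been studied.

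We measure the gap by the factor by which a position must be scaled before the best approximation from below charges as much, above the expected loss, as the risk measure charges for the original position. Let $\kappa_d(n)$ be the worst factor over all risk measures and all positions with $n$ scenarios. Let $\bar\kappa_d(n)$ be the worst factor when the scenarios are equally likely, as in a Monte Carlo sample. Kusuoka's theorem says that both equal $1$ when $d=1$. We prove that
$$\kappa_d(n)=\frac{n-1}{2}\quad(d\ge2,\ n\ge5),\qquad \bar\kappa_2(n)\asymp\frac{\log n}{\log\log n},\qquad \bar\kappa_d(n)\asymp n^{\frac{d-2}{3d-2}}\quad(d\ge3).$$
Moreover, the factor remains unbounded if OCE are replaced by all risk measures that minimize a convex expected loss over a fixed number of variables.

Section 1 defines the factors and sets up the tools for bounding them. Section 2 computes $\kappa_d(n)$. Section 3 treats more general building blocks, and Section 4 treats equally likely scenarios. A geometric estimate is proved in the appendix.

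## 1 Mixtures of multivariate OCE

Let $(\Omega,\mathcal F,P)$ be a standard atomless probability space and $L^\infty$ the space of bounded random vectors in $\mathbb R^d$. We write $\mathbf 1=(1,\dots,1)$, $e_1,\dots,e_d$ for the canonical basis, and $h_K$ for the support function of $K$. Inequalities between vectors are componentwise. A random vector is *simple* if it has finitely many values. Values, and cells of partitions, are understood to have positive probability. The constants $c_d$ and $C$, and those implicit in $\asymp$, are positive and depend only on $d$.

A *risk measure* is a convex, nonincreasing, law invariant map $\rho:L^\infty\to\mathbb R$ with $\rho(0)=0$ and $\rho(X+m)=\rho(X)-\mathbf 1\cdot m$ for $m\in\mathbb R^d$. It is *coherent* if it is positively homogeneous. We work with the loss $Y=-X$ and the *loading*
$$D(Y):=\rho(-Y)-E[\mathbf 1\cdot Y].$$
Loadings are unchanged when a constant vector is added to $Y$. They are Lipschitz for the supremum norm, with a common constant, so inequalities between them need only be checked on simple vectors. For simple $Y$ and a finite partition $\mathcal P$,
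$$D(Y)\ge D(E[Y\mid\mathcal P]).\tag{1.1}$$
Indeed, on each cell we can write $Y=f(U)$, with $U$ uniform on $\mathbb R/\mathbb Z$ and $f$ a step function. The averages $\frac1m\sum_{j\le m}f(U+j/m)$ converge uniformly to the mean of $f$, and (1.1) follows from convexity and law invariance. In particular $D\ge0$.

**Definition 1.1.** A *loss function* is a nondecreasing, convex, lower semicontinuous function $l:\mathbb R^d\to(-\infty,\infty]$ with $l(0)=0$ and $g(x):=l(x)-\mathbf 1\cdot x\ge0$. The loading of $R_l$, namely
$$B(Y)=\inf_{w\in\mathbb R^d}E[g(Y-w)],$$
is called an *OCE loading*.

Kaakaï et al. (2022) require $g(x)>0$ for $x\ne0$. We allow equality so that, for instance, the expected loss is an OCE. This only strengthens the negative results.

**Example 1.**

1. For a polytope $K\ni0$ and simple $Y$, linear programming duality gives
$$D_K(Y):=\inf_wE[h_K(Y-w)]=\max\{E[Y\cdot U]:\ U\text{ simple},\ U\in K,\ E[U]=0\}.$$
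If $K\subset-\mathbf 1+\mathbb R^d_+$, this is an OCE loading, and we call $K$ *admissible*.

2. For a simple centered vector $Z$, the maximal correlation functional is
$$M_Z(Y):=\sup\{E[Y\cdot Z']:\ Z'\text{ has the law of }Z\}.$$
If $Z\ge-\mathbf 1$, it is a coherent loading.

The two examples are related as follows. Let $(S_j)$ be a finite partition and $v_j=E[Z\mid S_j]$. Let $\theta$ be a simple random probability vector with $E[\theta_j]=P(S_j)$. Then, for simple $Y$,
$$E\Big[Y\cdot\sum_j\theta_jv_j\Big]\le M_Z(Y).\tag{1.2}$$
To see this, choose $Z'$ with conditional law $\sum_j\theta_j\,\mathrm{Law}(Z\mid S_j)$ given $(Y,\theta)$. Taking barycentric coordinates for $\theta$, we obtain
$$D_K\le M_Z\quad\text{if }K=\operatorname{conv}(v_j)\text{ and the }v_j\text{ are affinely independent.}\tag{1.3}$$
This $K$ is admissible when $Z\ge-\mathbf 1$.

**Definition 1.2.** A *mixture* is a functional $S=\int B_s\,\pi(ds)$, where $\pi$ is a probability measure, each $B_s$ is an OCE loading, and $s\mapsto B_s(Y)$ is measurable for every $Y$. The *Kusuoka envelope* of a loading $D$ is
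$$\widehat D(Y):=\sup\{S(Y)-c:\ S\text{ a mixture},\ c\in\mathbb R,\ S-c\le D\text{ on }L^\infty\}.$$
We denote by $\kappa_d(n)$ the infimum of the numbers $\kappa\ge1$ such that
$$D(Y)\le\widehat D(\kappa Y)\tag{1.4}$$
for every loading $D$ and every $Y$ with at most $n$ values. We define $\bar\kappa_d(n)$ in the same way, for $Y$ constant on each of $n$ disjoint events of probability $1/n$.

A risk measure is a supremum of penalized mixtures of OCE exactly when $\widehat D=D$. If $D$ is coherent, so is $\widehat D$, and (1.4) bounds the ratio $D(Y)/\widehat D(Y)$.

We first reduce upper bounds to maximal correlation functionals. Let $Y$ be constant on the cells of a finite partition $\mathcal P$. A *dual vector* for $Y$ is a centered $Z\ge-\mathbf 1$, constant on the same cells, with $M_Z(Y)=E[Y\cdot Z]$. Let $\beta=\beta(Y,Z)$ be the supremum of $S(Y)$ over the finite mixtures $S\le M_Z$ of loadings $D_K$ with $K$ admissible.

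**Proposition 1.3.** *If $E[Y\cdot Z]\le\kappa\beta(Y,Z)$ for every dual vector $Z$, then (1.4) holds for every loading $D$.*

*Proof.* Restrict $D$ to the vectors that are constant on the cells, and let $Z$ be a subgradient at $Y$. Cash invariance gives $E[Z]=0$, and monotonicity gives $Z\ge-\mathbf 1$. Put $c=E[Y\cdot Z]-D(Y)$. By (1.1), $D(Y')\ge E[Y'\cdot Z]-c$ for all simple $Y'$. Law invariance then gives $D\ge M_Z-c$. Evaluating at $Y$ shows that $Z$ is a dual vector. Hence $\widehat D(\kappa Y)\ge\kappa\beta-c\ge D(Y)$. ∎

For lower bounds we evaluate loadings on two-point positions. For a coherent loading $G$, a vector $a$ and an event $A$ of probability $t>0$, put
$$G[a,t]:=G(a1_A)/t,\qquad G[a,0]:=\sup_{t>0}G[a,t].$$
Take nested events of probabilities $s\le t$, and condition the indicator of each on the other. Then (1.1) gives
$$G[a,t]\le G[a,s],\qquad\text{and}\qquad s\,G[a,s]\le2t\,G[a,t]\ \text{ if }t\le\tfrac12.\tag{1.5}$$
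A *test* $\Phi(G)$ is a finite linear combination, with positive coefficients, of quantities $G[a,t]$. To each loading $B$ we associate the coherent loading $B^\infty(Y)=\lim_{\lambda\to\infty}B(\lambda Y)/\lambda$. The limit is nondecreasing, so $B\le B^\infty$.

**Proposition 1.4.** *Let $D$ be a coherent loading and $\Phi$ a test. If $B(Y)\le\Phi(B^\infty)$ for every OCE loading $B$, then $\widehat D(\kappa Y)\le\kappa\Phi(D)$ for all $\kappa>0$. If $\Psi$ is a test with $\Psi(D)=0$, it suffices to consider those $B$ with $\Psi(B^\infty)=0$.*

*Proof.* Suppose $\int B_s\,d\pi-c\le D$. Then $c\ge0$, and $\int B_s^\infty\,d\pi\le D$ by monotone convergence. In particular $\Psi(B_s^\infty)=0$ for almost every $s$. The functional $B_s(\kappa\,\cdot)/\kappa$ is an OCE loading with the same limit $B_s^\infty$. Therefore $\int B_s(\kappa Y)\,d\pi\le\kappa\int\Phi(B_s^\infty)\,d\pi\le\kappa\Phi(D)$. ∎

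All our examples have the form
$$Y=\sum_{i=1}^N\frac{a_i}{p_i}1_{A_i},\qquad Z=\sum_{i=1}^Nz_i(1_{A_i}-p_i),\tag{1.6}$$
where the $A_i$ are disjoint events of probabilities $p_i$. For such $Z$,
$$M_Z[a,t]\le\min\Big\{\max_j(a\cdot z_j)^+,\ \frac1t\sum_jp_j(a\cdot z_j)^+\Big\}-\sum_jp_j\,a\cdot z_j.\tag{1.7}$$

Finally, we need the finite form of the dual representation of Kaakaï et al. (2022). The convex conjugate $g^*$ is nonnegative, and Fenchel's inequality gives
$$B(Y)\ge E[Y\cdot U-g^*(U)]\quad\text{for every simple centered }U.\tag{1.8}$$

**Proposition 1.5.** *If $Y$ takes the values $y_i$ with probabilities $p_i$, there are vectors $u_i$ such that $g^*(u_i)<\infty$, $\sum p_iu_i=0$ and $B(Y)=\sum p_i(y_i\cdot u_i-g^*(u_i))$.*

*Proof.* Let $(p_iu_i)$ be a subgradient of $B$, viewed as a function of the values $(y_i)$. Cash invariance gives $\sum p_iu_i=0$. For all $(x_i)$, we have $\sum p_ig(x_i)\ge B(Y)+\sum p_iu_i\cdot(x_i-y_i)$. Optimizing over the $x_i$ gives the finiteness of $g^*(u_i)$ and one inequality. The other is (1.8). ∎

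## 2 The exact factor for $n$ scenarios

In the following example, each of $N$ rare scenarios contributes about one unit to the risk measure. A mixture of OCE lying below the risk measure can collect only about two units in total.

**Example 2.** Let $d\ge2$ and identify $\mathbb R^2$ with the span of $e_1,e_2$. Fix $N\ge2$ and $\eta\in(0,1]$, and put $\delta=\eta^3/(30N)$. Choose $0<p_1\le\delta^2$, and set
$$p_{i+1}=\delta^2p_i,\qquad z_i=(i,1),\qquad a_i=(1,1-i).$$
Define $Y$ and $Z$ by (1.6). We also use $p_{N+1}$ and $a_{N+1}$. Note that $Z\ge-\mathbf 1$, that $a_i\cdot z_j=j-i+1$, and that $a_i=a_{i+1}+e_2$.

**Proposition 2.1.** *In Example 2, the loading $D=M_Z$ satisfies $D(Y)\ge N-\eta$ and $\widehat D(\kappa Y)\le\kappa(2+2N\eta)$ for all $\kappa>0$.*

*Proof.* For $i\le N+1$ we have $\sum_{j\le N}p_j|a_i\cdot z_j|\le2N\delta^2\le\delta$. Hence $D(Y)\ge E[Y\cdot Z]\ge N-N\delta\ge N-\eta$.

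Put $t_i=p_i/\delta$ and consider the tests
$$W(G)=G[e_2,p_N],\qquad T(G)=\sum_{i=1}^{N+1}G[a_i,t_i],\qquad \Phi=(2+N\eta)W+5N\eta^{-2}T.$$
By (1.7), $W(D)\le1$ and
$$D[a_i,t_i]\le\delta\sum_{m\ge0}(m+1)\delta^{2m}+\delta\le3\delta.$$
So $T(D)\le6N\delta$ and $\Phi(D)\le2+2N\eta$. Moreover, $D[\pm e_r,p_N]=0$ for $r\ge3$. By Proposition 1.4, it remains to prove $B(Y)\le\Phi(G)$ for every OCE loading $B$ such that $G=B^\infty$ satisfies $G[\pm e_r,p_N]=0$ for $r\ge3$. Write $W=W(G)$ and $T=T(G)$.

Take $u_0,\dots,u_N$ from Proposition 1.5, where the index $0$ corresponds to $\{Y=0\}$. Then
$$B(Y)\le\sum_{i=1}^Na_i\cdot u_i.$$
By (1.8), $G\ge E[\,\cdot\,\cdot U]$ for every centered $U$ with values in $\{u_0,\dots,u_N\}$. Consequently,
$$G[a,t]\ge a\cdot u_i\quad\text{if some centered law on }\{u_0,\dots,u_N\}\text{ gives mass at least }t\text{ to }u_i.\tag{2.1}$$
Apply this to the law with weights $p_0,\dots,p_N$. We find that every $u_i$ lies in $\mathbb R^2$, say $u_i=(x_i,h_i)$, and that for $1\le i\le N$,
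$$h_i\le W,\qquad a_{i+1}\cdot u_i\le T,\qquad\text{hence}\quad a_i\cdot u_i\le W+T.\tag{2.2}$$
If $T\ge\eta^2W/4$, then $B(Y)\le N(W+T)\le5N\eta^{-2}T$, as required.

Assume now that $T<\eta^2W/4$. Call $i\ge1$ *active* if $a_i\cdot u_i>\eta W$. For an active index, (2.2) gives
$$\eta W/2\le h_i\le W,\qquad i-1+\eta<\sigma_i:=x_i/h_i\le i+\eta/2.$$
Suppose that three indices $i<j<k$ are active. Then $\sigma_i<\sigma_j<\sigma_k$, and $u_j=\alpha u_i+\gamma u_k$ with
$$\alpha=\frac{h_j}{h_i}\,\frac{\sigma_k-\sigma_j}{\sigma_k-\sigma_i}>0,\qquad\gamma=\frac{h_j}{h_k}\,\frac{\sigma_j-\sigma_i}{\sigma_k-\sigma_i}\ge\frac{\eta^2}{4N}\ge2\delta,\qquad\alpha+\gamma\le\frac2\eta.$$
Replace the mass $p_j$ at $u_j$ by the masses $\alpha p_j$ at $u_i$ and $\gamma p_j$ at $u_k$. The resulting measure is centered and has total mass at most $2$. After normalization, it gives $u_k$ a mass of at least $\delta p_j\ge t_k$. By (2.1), $T\ge a_k\cdot u_k>\eta W$, a contradiction.

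So at most two indices are active, and $B(Y)\le2(W+T)+N\eta W\le\Phi(G)$. ∎

The next theorem shows that this example is the worst possible.

**Theorem 2.2.** *For every $d\ge2$ and $n\ge5$, we have $\kappa_d(n)=(n-1)/2$.*

*Proof.* The lower bound follows from Proposition 2.1 with $N=n-1$ and $\eta\to0$. For the upper bound, let $Y$ and a dual vector $Z\ne0$ be constant on the cells of a partition with at most $n$ cells. By Proposition 1.3, it suffices to prove $\beta\ge\frac2{n-1}E[Y\cdot Z]$.

*Case 1: the values of $Z$ span a line.* Write $Z=\chi v$, where $\chi$ has values $-a=\chi_1<\dots<\chi_m=b$. For $j<m$, put
$$\Delta_j=\chi_{j+1}-\chi_j,\qquad t_j=P(\chi>\chi_j),\qquad U_j=\Delta_j(1_{\{\chi>\chi_j\}}-t_j)v.$$
Then $Z=\sum U_j$. Let $K_j$ be the segment between the two values of $U_j$, so that $D_{K_j}=M_{U_j}$. All the suprema $M_{U_j}(Y')$ are attained by arranging $\chi$ comonotonically with $v\cdot Y'$. Hence $\sum D_{K_j}=M_Z$.

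Since $\sum\Delta_jt_j=a$ and $\sum\Delta_j(1-t_j)=b$, the weights $\pi_j=\frac12\Delta_j(t_j/a+(1-t_j)/b)$ sum to one. The segment $K_j/(2\pi_j)$ lies in $[-a,b]v$, so it is admissible. Thus $\frac12M_Z=\sum\pi_jD_{K_j/(2\pi_j)}$ is a mixture, and $\beta\ge\frac12E[Y\cdot Z]$. This suffices because $n\ge5$.

*Case 2: the values of $Z$ span a space of dimension at least two.* For a partition $\mathcal P$ with $m$ cells of probabilities $p_i$, let $y_i,z_i$ be the conditional means of $Y,Z$, and put
$$V(\mathcal P)=\sum_ip_i\,y_i\cdot z_i=\sum_{i<j}p_ip_j(y_i-y_j)\cdot(z_i-z_j).$$
Merging cells $i$ and $j$ subtracts $\frac{p_ip_j}{p_i+p_j}(y_i-y_j)\cdot(z_i-z_j)$ from $V$. Choose the pair with probability $(p_i+p_j)/(m-1)$, as in the additive coalescent (Aldous and Pitman (1998)). The expected decrease is $V/(m-1)$, so some merger retains at least $\frac{m-2}{m-1}V$. Starting from the given partition and iterating, we reach a partition $(A_1,A_2,A_3)$ with $V\ge\frac2{n-1}E[Y\cdot Z]$.

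If $E[Z1_{A_1}]$ and $E[Z1_{A_2}]$ are linearly independent, the three conditional means of $Z$ form a triangle $K$. Then (1.3) gives $\beta\ge D_K(Y)\ge V$.

Otherwise, choose a partition $(A_1',A_2',A_3')$ for which this independence holds. By atomlessness, there are partitions $(A_r^s)_{r\le3}$, for $0\le s\le1$, such that
$$P(A_r^s\cap F)=(1-s)P(A_r\cap F)+sP(A'_r\cap F)$$
for each original cell $F$. The Gram determinant of $E[Z1_{A_1^s}]$ and $E[Z1_{A_2^s}]$ is a polynomial in $s$ that is nonzero at $s=1$. It is therefore nonzero for all small $s>0$. We apply the preceding bound and let $s\to0$. ∎

**Corollary 2.3.** *For every $d\ge2$, there is a coherent loading $D$ such that $D\le\kappa\widehat D$ fails for every finite $\kappa$.*

*Proof.* For each $N\ge2$, take Example 2 with $\eta=1/N$, and denote its data by $Y_N,Z_N,\Phi_N$. Then $\Phi_N(M_{Z_N})\le4$. The parameter $p_1$ is still free, and the coefficients and vectors in $\Phi_N$ do not depend on it. By (1.7), we can recursively make the following two choices.

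First choose $s_N\ge1$ larger than $\sum_{m<N}s_m\Phi_N(M_{Z_m})$, whatever the value of $p_1$ at step $N$. Then take this $p_1$ so small that $s_NZ_N\ge-2^{-N}\mathbf 1$ and $s_N\Phi_m(M_{Z_N})\le2^{-N}$ for all $m<N$.

The sum $D=\sum_Ns_NM_{Z_N}=\sum_N2^{-N}M_{2^Ns_NZ_N}$ is a coherent loading, and $D(Y_N)\ge(N-1)s_N$. The proof of Proposition 2.1 gives $\widehat D(Y_N)\le\Phi_N(D)\le6s_N$. ∎

**Remark 2.4.**

1. With $N=3$, Example 2 shows that the exact representation already fails on four scenarios.
2. Case 2 in the proof of Theorem 2.2 uses a single OCE at a time. On the extremal examples, mixing therefore brings asymptotically no gain.

## 3 Building blocks with more variables

One may hope to repair the representation by minimizing over more than $d$ variables. To rule this out, we isolate a consequence of such minimization formulas. In this section, loadings are also viewed as functions of laws.

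**Definition 3.1.** Let $k\ge1$. A loading $B$ has *order $k$* if every finitely supported law $\nu$ is a finite convex combination $\sum\lambda_\alpha\nu_\alpha$ of laws with at most $k+1$ atoms, with $B(\nu)\le\sum\lambda_\alpha B(\nu_\alpha)$. We define $\widehat D^{(k)}$, $\kappa_d^{(k)}(n)$ and $\bar\kappa_d^{(k)}(n)$ as in Definition 1.2, using all loadings of order $k$ in place of OCE loadings.

**Example 3.** Let $\nu$ have weights $p_i$, and let $u_i\in\mathbb R^k$ satisfy $\sum p_iu_i=0$. The probability vectors $q$ with $\sum q_iu_i=0$ form a polytope containing $p$, whose vertices have at most $k+1$ nonzero entries. Decomposing $p$ into vertices gives the following.

1. Every OCE loading has order $d$, by Proposition 1.5 and (1.8).
2. Suppose that a risk measure has the form $\min_{w\in\mathbb R^k}E[\varphi(X,w)]$, with $\varphi$ finite and convex in $w$ and the minimum attained. Then its loading has order $k$. Take for $u_i$ subgradients in $w$ at a minimizer, chosen to have mean zero. The same $w$ is then optimal for every $q$ in the polytope. Such functionals are Bayes risks, as studied by Frongillo and Kash (2021).

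**Proposition 3.2.** *Let $N\ge4$ and $\epsilon=N^{-1/2}$. Assume that the data of (1.6) and a vector $e$ satisfy, for all $i$,*
$$e\cdot z_i=a_i\cdot z_i=1,\qquad\sum_{j\ne i}p_j(a_i\cdot z_j)^+\le\epsilon p_i,\qquad\sum_jp_j|a_i\cdot z_j|\le\epsilon,\qquad\sum_jp_j\le\epsilon.$$
*Let $D=sM_Z$, where $s>0$ and $sZ\ge-\mathbf 1$. If $D(Y)\le\widehat D^{(k)}(\kappa Y)$ with $\kappa>0$, then $\kappa\ge\frac1{20}\sqrt{N/(k+1)}$.*

*Proof.* Let $B$ have order $k$, and put $G=B^\infty$ and $H=\sqrt{N/(k+1)}$. The assumptions imply that the points $a_i/p_i$ are distinct and nonzero, that $p_i\le\frac12$, and that $Hp_i\le1$.

Decompose the law of $Y$ as in Definition 3.1, and let $q_i$ be the mass of $\nu_\alpha$ at $a_i/p_i$. By sublinearity,
$$B(\nu_\alpha)\le G(\nu_\alpha)\le\sum_{i:\,q_i>0}\frac{q_i}{p_i}G[a_i,q_i].$$
If $q_i\ge Hp_i$, then by (1.5) the $i$-th term is at most $(q_i/p_i)G[a_i,Hp_i]$. Otherwise, writing $a_i=e+(a_i-e)$ and using (1.5), it is at most
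$$H\,G[e,0]+(2+q_i/p_i)\,G[a_i-e,p_i].$$
The sum has at most $k+1$ terms, and the average of $q_i$ over $\alpha$ is $p_i$. Therefore
$$B(Y)\le\Phi(G):=(k+1)H\,G[e,0]+\sum_{i=1}^N\big(G[a_i,Hp_i]+3G[a_i-e,p_i]\big).$$
By (1.7),
$$M_Z[e,0]\le1,\qquad M_Z[a_i,Hp_i]\le\frac3{2H}+\epsilon,\qquad M_Z[a_i-e,p_i]\le3\epsilon.$$
Hence $\Phi(M_Z)\le\frac52\sqrt{(k+1)N}+10\sqrt N\le10\sqrt{(k+1)N}$. On the other hand, $M_Z(Y)\ge E[Y\cdot Z]\ge N/2$. We conclude by Proposition 1.4, whose proof applies because $B(\kappa\,\cdot)/\kappa$ also has order $k$. ∎

**Theorem 3.3.** *For all $k\ge1$ and $n\ge5$,*
$$\kappa_d^{(k)}(n)\ge\frac1{20}\sqrt{\frac{n-1}{k+1}}\quad(d\ge2),\qquad\bar\kappa_d^{(k)}(n)\ge\frac{c_d}{\sqrt{k+1}}\;n^{\frac{d-2}{3d-2}}\quad(d\ge3).$$

*Proof.* For the first bound, apply Proposition 3.2 to Example 2 with $N=n-1$, $\eta=1$ and $e=e_2$.

For the second, choose unit vectors $\xi_1,\dots,\xi_N\in\mathbb R^{d-1}$ at mutual distances at least $\delta=c_dN^{-1/(d-2)}\le1$. Put
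$$p_i=1/n,\qquad z_i=(\xi_i,1),\qquad a_i=(2\delta^{-2}\xi_i,\ 1-2\delta^{-2}),\qquad e=e_d.$$
Then $a_i\cdot z_j=1-\delta^{-2}\|\xi_i-\xi_j\|^2$, which lies in $[-4\delta^{-2},0]$ for $j\ne i$. The assumptions of Proposition 3.2 hold as soon as $N\ge4$ and $n\ge4N^{3/2}\delta^{-2}$. For large $n$, we can therefore take $\sqrt N\asymp n^{(d-2)/(3d-2)}$. Bounded values of $n$ are covered by decreasing the constant. ∎

## 4 Equally likely scenarios

In this section, $Y$ and a dual vector $Z$ take the values $y_i$ and $z_i$ on $n$ scenarios of probability $1/n$. We identify a set of scenarios with its union. In view of Proposition 1.3, we may assume that $E[Y]=0$ and $E[Y\cdot Z]=1$, and we have to bound $1/\beta$. The proof of Theorem 2.2 shows that $\beta>0$ and handles bounded $n$, so we take $n$ large.

Put $c_i=y_i\cdot z_i$. Since $M_Z(Y)=E[Y\cdot Z]$, no permutation of the $z_i$ increases $\sum c_i$. Thus
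$$y_i\cdot z_j+y_j\cdot z_k+y_k\cdot z_i\le c_i+c_j+c_k$$
for all $i,j,k$. Averaging over $k$ gives
$$y_i\cdot z_j\le c_i+c_j+1.\tag{4.1}$$
Taking $j=i$ shows that $c_i\ge-1$. As $\sum c_i=n$, we get $c_i\le2n-1$ and $y_i\cdot z_j\le4n$. Since also $\sum_jz_j=0$, we have
$$|y_i\cdot z_j|\le4n^2,\qquad\text{and}\qquad\frac1n\sum_{i:\,c_i\ge1/2}c_i\ge\frac12.\tag{4.2}$$

### 4.1 A grouping procedure

The following proposition constructs the mixtures that we need, with one OCE for each group of events.

**Proposition 4.1.** *Let $(S_j)$ and $(A_j)$ be two finite families with the same index set, each consisting of disjoint events of positive probability. Put $t_j=P(S_j)$ and $v_j=E[Z\mid S_j]$. Assume that the indices are partitioned into groups, and that an integer $H\ge1$ satisfies:*

*(a) for each group $J$, there is a vector $e$ such that $0<\sum_{i\in J}P(A_i)\,e\cdot v_i\le Ht_j\,e\cdot v_j$ for all $j\in J$;*

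*(b) for each $a\in\mathbb R^d$, the set $\{j:1<a\cdot v_j\le2\}$ meets at most $H$ groups.*

*Then $\sum_jE[Y1_{A_j}]\cdot v_j\le6dH\beta$.*

*Proof.* Let $U_J=\sum_{j\in J}v_j(1_{A_j}-P(A_j))$, and let $K_J$ be the convex hull of its values. Since $E[Y]=0$, the sum to be bounded is at most $\sum_JD_{K_J}(Y)$.

*Step 1.* Let $\zeta_j\ge0$ satisfy $\sum_{j\in J}\zeta_j\le1$ for each $J$. We claim that there are numbers $\theta_j$ such that
$$0\le\theta_j\le\zeta_j/H,\qquad\sum_j\theta_j\le1,\qquad\sum_j\theta_jv_j=\frac1{3H}\sum_j\zeta_jv_j.\tag{4.3}$$
By convexity, we may assume that $\zeta$ is the indicator of a set $T$ containing at most one index from each group. Fix $a$, and let $\Sigma$ be the sum of the $H$ largest numbers $(a\cdot v_j)^+$, $j\in T$, padded with zeros if necessary. Let $b\le\Sigma/H$ be the $H$-th largest.

By (b), each interval $(2^{-m-1}b,2^{-m}b]$ contains at most $H$ of the remaining numbers. Their sum is therefore at most $2Hb$, so $a\cdot\sum_{j\in T}v_j\le3\Sigma$. Now $\Sigma/H$ is the maximum of $a\cdot\sum\theta_jv_j$ under the first two constraints of (4.3). The claim follows by separation.

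*Step 2.* We show that $\sum_JD_{K_J}\le6HM_Z$. For each $J$, let $U'_J$ be simple, centered and $K_J$-valued. It can be written as $\sum_{j\in J}(\zeta_j-P(A_j))v_j$, with simple random $\zeta_j$ as in Step 1. Centering gives
$$\sum_{j\in J}E[\zeta_j]v_j=\sum_{j\in J}P(A_j)v_j.$$
Taking the scalar product with $e$ and using (a), we get $E[\zeta_j]\le Ht_j$. Applying Step 1 pointwise, we obtain simple random variables $\theta_j\ge0$ such that $\Theta:=\sum\theta_j\le1$, $E[\theta_j]\le t_j$, and
$$\sum_JU_J'=3H\sum_j(\theta_j-E[\theta_j])v_j.$$
If necessary, complete $(S_j)$ to a partition by one more cell, with $\theta_j=0$. Put
$$\theta_j'=\tfrac12(\theta_j+t_j-E[\theta_j])+\tfrac12(1-\Theta+E[\Theta])\,t_j.$$
This is a random probability vector with mean $(t_j)$. Since $\sum t_jv_j=0$, we have $\sum_JU_J'=6H\sum\theta'_jv_j$. The assertion now follows from (1.2).

*Step 3.* It remains to make the polytopes admissible. Put $K_J'=K_J/(6H)$. If $t$ is smaller than the probability of every value of every $U_J$, then $D_{K_J'}[a,t]\ge h_{K_J'}(a)$. By Step 2,
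$$\sum_Jh_{K'_J}(-e_r)\le M_Z[-e_r,t]\le1\qquad(1\le r\le d).$$
The nonnegative weights $\pi_J=\frac1d\sum_rh_{K'_J}(-e_r)$ therefore have sum at most one. If $\pi_J>0$, then $K_J'/(d\pi_J)$ is admissible. If $\pi_J=0$, then $U_J$ is nonnegative and centered, so $K_J=\{0\}$. Putting the remaining weight on the polytope $\{0\}$, we see that $\frac1{6dH}\sum_JD_{K_J}$ is one of the mixtures in the definition of $\beta$. ∎

### 4.2 Two portfolios

**Theorem 4.2.** *As $n\to\infty$, we have $\bar\kappa_2(n)\asymp\log n/\log\log n$.*

*Proof.* For the lower bound, let $N$ be the largest integer with $(900N^8)^N\le n$. In Example 2 take $\eta=1/N$, so that $\delta^{-2}=900N^8$, and take $p_i=\delta^{-2(N-i)}/n$. For $i\le N$ these probabilities are multiples of $1/n$, and $p_1\le\delta^2$. Proposition 2.1 gives $\bar\kappa_2(n)\ge(N-1)/4$, and $N\asymp\log n/\log\log n$.

For the upper bound, put $L=\log n$. By Case 1 of Theorem 2.2, we may assume that the $z_i$ span the plane.

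*Step 1: coordinates.* Use as a basis two of the $z_i$ whose determinant has maximal absolute value, and express the $y_i$ in the dual basis. Scalar products and the assumptions of Proposition 4.1 are unaffected. By Cramer's rule, $\|z_i\|_\infty\le1$. By (4.2), $\|y_i\|_\infty\le4n^2$. Hence $c_i\ge\frac12$ implies $\|z_i\|_\infty\ge1/(16n^2)$.

Split the scenarios with $c_i\ge\frac12$ into eight classes, according to the signed coordinate that attains $\|z_i\|_\infty$ and the sign of the other coordinate of $y_i$. After permuting coordinates and changing signs, one class $I$ satisfies $\frac1n\sum_{i\in I}c_i\ge\frac1{16}$, and for $i\in I$,
$$z_i=r_i(\xi_i,1),\qquad\frac1{16n^2}\le r_i\le1,\qquad y_i\text{ has a nonnegative first coordinate.}$$

*Step 2: the events.* Split $I$ into dyadic ranges of $r_i$. Within each nonempty range, rank the scenarios by decreasing $\xi_i$. If $j$ precedes or equals $i$, then
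$$y_i\cdot z_j\ge(r_j/r_i)c_i\ge c_i/2.$$
Let $F_k$ consist of the scenarios with ranks in $[2^k,2^{k+1})$. Form the pair $(S,A)=(F_0,F_0\cup F_1)$, and the pairs $(F_k,F_{k+1})$ for those $k\ge1$ with $F_{k+1}\ne\emptyset$.

Over all ranges, this gives $N\le CL^2$ pairs $(S_j,A_j)$. The $S_j$ are disjoint, the $A_j$ partition $I$, and $P(A_j)\le3t_j$. With $b_j=E[Y1_{A_j}]$, we have
$$b_j\cdot v_j>0,\qquad\sum_jb_j\cdot v_j\ge\tfrac1{32}.$$
Let $h_j$ be the second coordinate of $v_j$. Each $nt_j$ is a power of two, and a pair is determined by $t_j$ and the dyadic range of $h_j$.

*Step 3: pruning.* Examine the indices in order of decreasing $t_i$. Discard $i$ if some already retained $j$ satisfies $t_j>Nt_i$ and $b_i\cdot v_j\ge\frac12b_i\cdot v_i$, and in that case attach $A_i$ to one such $j$. Otherwise retain $i$. For retained $j$, let $A_j'$ be the union of $A_j$ and the attached events. Then
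$$P(A_j')\le6t_j,\qquad\sum_{j\text{ retained}}E[Y1_{A'_j}]\cdot v_j\ge\tfrac1{64}.$$
Moreover, for retained $i$ and $j$,
$$b_i\cdot v_j\ge\tfrac12\,b_i\cdot v_i\quad\Longrightarrow\quad t_j\le Nt_i.\tag{4.4}$$

*Step 4: the groups.* Put $\lambda=L^{1/4}$, and group the retained indices according to the label
$$(\lfloor\log_\lambda t_j\rfloor,\ \lfloor\log_\lambda h_j\rfloor).$$
Each group has at most $C(\log L)^2$ elements. Taking for $e$ the second coordinate, condition (a) holds for the events $(S_j,A_j')$ whenever $H\ge C\lambda^2(\log L)^2$.

To verify (b), fix $a$ and consider the retained indices with $1<a\cdot v_j\le2$. The points $\hat v_j=v_j/(a\cdot v_j)$ lie on a line. Each function $z\mapsto b_i\cdot z$ is nondecreasing along one of the two orientations of this line. Fix an orientation, and list the corresponding indices in the order of the points $\hat v_j$. If $j$ comes after $i$, then
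$$b_i\cdot v_j\ge b_i\cdot\hat v_j\ge b_i\cdot\hat v_i\ge\tfrac12\,b_i\cdot v_i>0,$$
so $t_j\le Nt_i$ by (4.4).

Since $N\le C\lambda^8$, the first coordinate of the label exceeds its running minimum along the list by at most a constant. The second coordinate of $\hat v_j$ is monotone along the list and is within a factor two of $h_j$. The labels therefore stay within a bounded distance of a sequence in $\mathbb Z^2$ that is monotone in each coordinate. They also lie in a square of side $CL/\log L$. Hence they take at most $CL/\log L$ values.

Proposition 4.1 thus applies with $H\le CL/\log L$, and it gives $1/\beta\le CL/\log L$. ∎

### 4.3 Three portfolios or more

**Theorem 4.3.** *For every $d\ge3$, we have $\bar\kappa_d(n)\asymp n^{(d-2)/(3d-2)}$.*

*Proof.* OCE loadings have order $d$, so the lower bound follows from Theorem 3.3. For the upper bound, put
$$b=\frac{d-2}4,\qquad\kappa_*=n^{(d-2)/(3d-2)},\qquad\text{so that }n=\kappa_*^{3+1/b}.$$
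Fix $\gamma\in\{\frac12,1,2,4,\dots\}$ such that $I=\{i:\gamma\le c_i<2\gamma\}$ is nonempty, and put
$$m=|I|,\qquad x_\gamma=\frac{\gamma m}{n\beta},\qquad\Lambda=\frac1{\gamma m^2}\sum_{i,j\in I}|y_i\cdot z_j|.$$
By (4.2), $1/\beta\le4\sum_\gamma x_\gamma$. By (4.1), $y_i\cdot z_j\le6\gamma$ for $i,j\in I$.

*Step 1: a bound for $\Lambda$.* For every event $A$,
$$-E[Y1_A]\cdot E[Z1_A]\le\beta.\tag{4.5}$$
Indeed, the left side is unchanged when $A$ is replaced by its complement. We may thus assume that it is positive and that $t=P(A)\le\frac12$. Let $U=E[Z\mid\sigma(A)]$, and let $K$ be the segment between its two values. The vector $-tU$ is centered and $K$-valued. By (1.3),
$$\beta\ge E[Y\cdot(-tU)]=-\frac{E[Y1_A]\cdot E[Z1_A]}{1-t},$$
which proves (4.5). Taking $A=I$ and using $|x|=2x^+-x$, we obtain
$$\Lambda\le12+\frac{\beta n^2}{\gamma m^2}=12+\frac n{mx_\gamma}.\tag{4.6}$$

*Step 2: a bound for $x_\gamma$.* We show that for $\tau\in\{1/d,1\}$,
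$$x_\gamma\le C\,m^{(1-\tau)/2}\Lambda^{\tau b}.\tag{4.7}$$
Project the $y_i$, $i\in I$, onto the span of the $z_j$, $j\in I$. On this space, take an Auerbach basis for the norm $y\mapsto\frac1m\sum_{j\in I}|y\cdot z_j|$, that is, a basis of unit vectors whose coordinate functionals have norm one. Express the $y_i$ in this basis and the $z_j$ in the dual basis, adding zero coordinates if necessary. Scalar products are preserved, and
$$\frac1m\sum_{i\in I}\|z_i\|_\infty\le d,\qquad\frac1m\sum_{i\in I}\|y_i\|_\infty\le\gamma\Lambda.$$
At least $m/2$ scenarios of $I$ therefore satisfy both $\|z_i\|_\infty\le4d$ and $\|y_i\|_\infty\le4\gamma\Lambda$.

Let $\eta=1/(50\sqrt d)$. Split these scenarios into classes according to the signed coordinate that attains $\|z_i\|_\infty$ and the range $r\le\|z_i\|_\infty<(1+\eta)r$, where $r\le4d$ is an integer power of $1+\eta$. In a nonempty class $I'$, apply Proposition 5.1 to the vectors $ry_i/\gamma$ and $z_i/r$. It partitions $I'$ into
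$$N\le\min\{m,\ C(r\Lambda)^{2b}\}$$
clusters, in each of which $y_i\cdot z_j+y_j\cdot z_i\ge\gamma$.

Cut each cluster into events of probability $t=P(I')/(2N)$, discarding a remainder of probability less than $t$. This yields at least $N$ events, and we keep exactly $N$ of them. On each such event $S$,
$$E[Y1_S]\cdot E[Z\mid S]\ge t\gamma/2.$$
Arrange these events into at most $\lceil\sqrt N\rceil$ groups of size at most $\lceil\sqrt N\rceil$. Proposition 4.1 applies with $A_j=S_j$ and $H=2\lceil\sqrt N\rceil$, where $e$ is the signed coordinate of the class. It gives
$$\gamma P(I')\le C\beta\sqrt N\le C\beta\,m^{(1-\tau)/2}(r\Lambda)^{\tau b}.$$
The sum over $r$ is geometric, and the classes have total probability at least $m/(2n)$. This proves (4.7).

*Step 3: summation.* If $\Lambda\le24$, then (4.7) with $\tau=1$ gives $x_\gamma\le C$. Otherwise (4.6) gives $\Lambda\le2n/(mx_\gamma)$. With $\mu=m/\kappa_*^2$, inequality (4.7) then becomes
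$$(x_\gamma/\kappa_*)^{1+\tau b}\le C\mu^{1/2-\tau d/4}.$$
The last exponent equals $\frac14$ for $\tau=1/d$ and is at most $-\frac14$ for $\tau=1$. In all cases,
$$x_\gamma\le C+C\kappa_*\min\{\mu,1/\mu\}^{1/(d+2)}.\tag{4.8}$$
Finally, collect the levels $\gamma$ for which $m$ lies in a given dyadic range. The sum of their $x_\gamma$ is at most four times the term with the largest $\gamma$. Applying (4.8) to that term and summing over the dyadic ranges of $m$, we obtain $\sum_\gamma x_\gamma\le C\log n+C\kappa_*\le C\kappa_*$. ∎

**Remark 4.4.** For $d\ge3$ and any fixed $k\ge d$, Theorems 3.3 and 4.3 show that $\bar\kappa_d^{(k)}(n)$ also has the exact order $n^{(d-2)/(3d-2)}$. On equally likely scenarios, additional optimization variables can only improve the constant.

## 5 Appendix: A clustering estimate

The proof below adds a unit normal to each point and covers the boundary of an enlarged convex body. This device comes from the work of Dudley (1974) and Bronshtein and Ivanov (1975) on approximation by polytopes.

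**Proposition 5.1.** *Let $d\ge3$ and $\eta=1/(50\sqrt d)$. Consider finitely many pairs $(y_i,z_i)$ of vectors of $\mathbb R^d$ such that, for all $i$ and $j$,*
$$z_i=r_i(\xi_i,1),\quad\xi_i\in[-1,1]^{d-1},\quad1\le r_i\le1+\eta,\quad\|y_i\|\le\Lambda,\quad y_i\cdot z_i\ge1,\quad y_i\cdot z_j\le6.$$
*Then the indices can be partitioned into at most $C\Lambda^{(d-2)/2}$ clusters, in each of which $y_i\cdot z_j+y_j\cdot z_i\ge1$.*

*Proof.* Write the first $d-1$ coordinates of $y_i$ as $s_i\omega_i$, with $\|\omega_i\|=1$ and $0\le s_i\le\Lambda$. Put $\alpha_{ij}=\omega_i\cdot(\xi_i-\xi_j)$. Then
$$y_i\cdot z_j=\frac{r_j}{r_i}\,y_i\cdot z_i-r_js_i\alpha_{ij}.\tag{5.1}$$
If $s_i<\eta$, this is at least $\frac12$, because $|\alpha_{ij}|\le2\sqrt d$. These indices form one cluster.

Split the other indices into ranges $s\le s_i<(1+\eta)s$, where $s=\eta(1+\eta)^k\le\Lambda$ and $k\ge0$. Fix one range. By (5.1), $s\alpha_{ij}\ge-6$ within it.

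Let $Q\subset\mathbb R^{d-1}$ be the sum of the unit ball and the convex hull of the $\xi_j$ in this range, and put $u_i=\xi_i+\omega_i\in Q$. Since
$$h_Q(\omega_i)-\omega_i\cdot u_i=\max_j(-\alpha_{ij})\le6/s,$$
the point $u_i$ lies within distance $6/s$ of $\partial Q$.

Put $\varrho=\sqrt{\eta/s}\le1$, so that $6/s\le C\varrho$. The boundary $\partial Q$ is the image of a sphere of radius $C$ under the nearest point projection onto $Q$, which is $1$-Lipschitz. It can therefore be covered by $C\varrho^{-(d-2)}$ balls of radius $\varrho$. Hence the $u_i$ can be split into at most $Cs^{(d-2)/2}$ clusters of diameter at most $\varrho$.

In one such cluster,
$$s(\alpha_{ij}+\alpha_{ji})=s(\omega_i-\omega_j)\cdot(\xi_i-\xi_j)\le\frac s4\|u_i-u_j\|^2\le\eta,$$
and in particular $|s\alpha_{ij}|\le7$. Since $1\le r_js_i/s\le1+3\eta$, equation (5.1) gives
$$y_i\cdot z_j+y_j\cdot z_i\ge\frac{r_j}{r_i}+\frac{r_i}{r_j}-\eta-42\eta\ge1.$$
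As $d\ge3$, summing over the ranges gives at most $1+C\Lambda^{(d-2)/2}$ clusters. The term $1$ is absorbed, because $y_i\cdot z_i\ge1$ forces $\Lambda\ge1/(2\sqrt d)$. ∎
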